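# Forward-Propagation with Case Splitting Is Complete for Boundedly Ambiguous String Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The string solver CertiStr handles concatenation and regular constraints by propagating regular languages forward. It is complete for acyclic constraints with the *tree property*, which forbids repeated variables on right-hand sides. Later work added backward propagation and reached the chain-free and orderable constraints, whose equations can be removed one after another.

We prove completeness for constraints in which this removal gets stuck. We allow an arbitrary *core* of unremovable equations, with any cycles and repetitions, provided that each concatenation in the core is boundedly ambiguous with respect to the regular constraints. After one computable case split into regular languages, forward-propagation decides every such constraint. As a condition on the languages of an equation, bounded ambiguity is optimal: each violation yields an unsatisfiable two-equation constraint that propagation and regular case splitting cannot refute. We also show that the new fragment stays decidable with linear length constraints. The proofs are not mechanized, and we claim no elementary bound on the case split.

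## 1 Introduction

Word equations with regular constraints are decidable [14, 15], but the known procedures are hard to implement. Many string solvers therefore use a simpler method. They keep a regular language for each variable, push these languages through the equations, and report *unsat* when a language becomes empty. The question is when the absence of such a conflict proves satisfiability.

Kan, Lin, Rümmer and Schrader [10] gave an answer for their verified solver CertiStr. Forward-propagation is complete if the dependencies are acyclic and no variable occurs twice among the right-hand sides. Blahoudek et al. [3] proved a refinement procedure complete for the larger chain-free fragment [1]. Hague, Jeż, Lin, Markgraf and Rümmer [6] proved forward and backward propagation complete for the *orderable* fragment, which subsumes the chain-free one. To our knowledge this is the strongest completeness theorem for propagation. They also showed that propagation is incomplete in general.

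These criteria inspect only the pattern of variable occurrences. Yet the regular constraints often determine where a concatenation is cut, for instance at a delimiter. We show that this information can replace every restriction on occurrences.

**Contributions.** We consider equations $x=y+z$ and regular constraints over a finite alphabet. The *core* of a constraint is what remains when equations are removed as in [6], so orderable constraints have an empty core. We call a constraint *delimited* if, for each core equation $x=y+z$, the words allowed for $x$ have boundedly many factorizations into words allowed for $y$ and $z$. This property is decidable. We prove the following.

- **Completeness (Theorem 2).** Forward-propagation after a computable regular case split decides every delimited constraint. This strictly extends the completeness theorem of [10] and, for concatenation constraints, the fragments of [3, 6].
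- **Optimality (Theorem 3).** Every triple of regular languages with unbounded ambiguity yields an unsatisfiable two-equation constraint that has no refutation by forward propagation, backward propagation and regular case splitting.
- **Lengths (Theorem 4).** Satisfiability of delimited constraints with linear length constraints is decidable. For unrestricted word equations this problem is undecidable [5].

## 2 Motivating Example

The following formula says that a list of fields is unchanged when its first field is moved to the end, that this field has no digit, and that some other field has one.

$$
\begin{aligned}
&\mathit{item}\in\texttt{/[a-z]+;/}\ \wedge\ \mathit{rest}\in\texttt{/([a-z0-9]+;)*/} &&(1)\\
\wedge\ &\mathit{list}=\mathit{item}+\mathit{rest}\ \wedge\ \mathit{list}=\mathit{rest}+\mathit{item} &&(2)\\
\wedge\ &\mathit{rest}\in\texttt{/.*[0-9].*/} &&(3)
\end{aligned}
$$

Under (1), the equations (2) force *rest* to be a power of *item*. The formula is therefore unsatisfiable. Forward-propagation misses this, because the word `a;0;a;` remains in the language of *list*. Every variable occurs twice in (2), so the formula is neither chain-free nor orderable.

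Now split the language of *rest* by the parity of the number of semicolons before the first digit. The first equation flips this parity and the second preserves it. In both cases forward-propagation empties the language of *list*.

Such a split exists because both equations are unambiguous: one cuts after the first field and the other before the last. In contrast, no regular split refutes

$$x=y+z_1\ \wedge\ x=y+z_2\ \wedge\ y\in a^*\ \wedge\ z_1\in\{\varepsilon\}\ \wedge\ z_2\in a^+ .$$

## 3 String Constraint Fragment

Fix a finite nonempty alphabet $\Sigma$. A *constraint* $c=(S,E,L)$ has a finite set $S$ of variables, a finite set $E$ of equations $x=y+z$, and a regular language $L(x)$ for each $x\in S$. The three variables of an equation need not be distinct. An assignment $\mu:S\to\Sigma^*$ *solves* $E$ if $\mu(x)=\mu(y)\mu(z)$ for each equation. It solves $c$ if also $\mu(x)\in L(x)$ for all $x$. This is the language of [10], and we do not assume acyclicity.

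An equation $x=y+z$ is *removable* from $E$ if $x$ occurs exactly once in $E$, or if each of $y$ and $z$ occurs exactly once in $E$. Occurrences on both sides count. A removable equation stays removable when others are deleted, so exhaustive removal always ends in the same set $\mathrm{core}(E)$. For concatenation constraints, orderability [6, Definition 4.1] means that the core is empty.

An acyclic set with the tree property has an empty core. Indeed, if the set is nonempty, some equation has two operands that are not left-hand sides. That equation is removable, and the remaining set keeps both properties.

**Definition.** A triple $(A,B,C)$ of languages is *boundedly ambiguous* if, for some $b$, every $w\in A$ has at most $b$ factorizations $w=uv$ with $u\in B$ and $v\in C$. A constraint is *delimited* if $(L(x),L(y),L(z))$ is boundedly ambiguous for every equation $x=y+z$ of its core.

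Propagation does not change the solutions, so one may first shrink the languages $L(x)$ by propagation and test the definition afterwards. This helps with the auxiliary variables that desugar long concatenations.

A *congruence* always means a congruence of finite index on a free monoid, given by a morphism onto a finite monoid. Its classes are regular. It *saturates* a language if that language is a union of classes. From finitely many regular languages and congruences, one can compute a congruence that saturates the former and refines the latter.

An assignment is a *$\psi$-solution* of a set of equations if the two sides of each equation evaluate to $\psi$-equivalent words. Two assignments are *$\theta$-equivalent* if their values at each variable are $\theta$-equivalent.

## 4 Forward-propagation with Case Splitting

### 4.1 The Algorithm

The algorithm takes a constraint and a congruence $\psi$. It guesses a class for every variable and propagates each equation once.

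```
procedure Split_Prop(S, E, L, ψ)
  for each map τ from S to the classes of ψ do
     for each x in S do  R(x) ← L(x) ∩ τ(x)
     for each equation x = y + z in E, in any order, do
        R(x) ← R(x) ∩ R(y)R(z)
     if every R(x) is nonempty then return open
  return unsat
```

For acyclic equations taken in dependency order, the loop over $E$ is the procedure Forward_Prop of [10].

For comparison with stronger strategies, define a *propagation proof* of $c$ to be a finite tree labelled by maps $R$ from variables to regular languages. The root has label $L$, and every leaf has some $R(x)=\emptyset$. Every inner node is expanded by one of three rules.

- *Forward.* For an equation $x=y+z$, replace $R(x)$ by $R(x)\cap R(y)R(z)$.
- *Backward.* For an equation $x=y+z$, write $\{(u,v):uv\in R(x)\}$ as a finite union of products $B_i\times C_i$ of regular languages. In child $i$, intersect $R(y)$ with $B_i$ and $R(z)$ with $C_i$.
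- *Cut.* For a regular language $F$, branch into $R(x)\cap F$ and $R(x)\setminus F$.

These are the rules for concatenation in [6], with the Cut rule considered there. The one difference is that we follow [10] in allowing the forward rule when $y$ and $z$ coincide. A run of Split_Prop that returns *unsat* gives a proof that uses only Cut and Forward.

### 4.2 Theorems for the Algorithm

**Theorem 1 (Termination and soundness).** For every $c$ and $\psi$, Split_Prop terminates. If it returns *unsat*, then $c$ is unsatisfiable.

*Proof.* All loops are finite. If $\mu$ solves $c$, let $\tau(x)$ be the class of $\mu(x)$. On this branch $\mu(x)\in R(x)$ is an invariant. ∎

The main theorem gives the converse.

**Theorem 2 (Completeness for delimited constraints).**
**Assumes:** $c$ is delimited.
**Shows:**

1. One can compute a congruence $\psi$ such that Split_Prop$(c,\psi)$ returns *open* if and only if $c$ is satisfiable.
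2. If $c$ is unsatisfiable, it also has a propagation proof without Cut.

The next theorem shows that the hypothesis on the languages cannot be relaxed.

**Theorem 3 (Optimality of bounded ambiguity).**
**Assumes:** $A,B,C$ are regular and $(A,B,C)$ is not boundedly ambiguous.
**Shows:** There are regular $C_1,C_2\subseteq C$ such that

$$x=y+z_1\ \wedge\ x=y+z_2\ \wedge\ x\in A\ \wedge\ y\in B\ \wedge\ z_1\in C_1\ \wedge\ z_2\in C_2$$

is unsatisfiable and has no propagation proof.

The two theorems give a dichotomy. Let $\mathcal T$ be a set of triples of regular languages. Consider the constraints in which the triple of each equation is contained, componentwise, in a member of $\mathcal T$. Propagation refutes all the unsatisfiable ones if and only if every member of $\mathcal T$ is boundedly ambiguous.

**Theorem 4 (Length constraints).**
**Assumes:** $c$ is delimited.
**Shows:** The set of vectors $(|\mu(x)|)_{x\in S}$, for $\mu$ a solution of $c$, is effectively definable in existential Presburger arithmetic with divisibility. Hence it is decidable whether $c$ has a solution satisfying a given Boolean combination of linear inequalities over the lengths.

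A branch without conflict yields only a $\psi$-solution, and our task is to repair it into a true solution. We cut words into simpler blocks so that one operand of each core equation is a single block (Section 5). On sequences of blocks, the equations then merely attach boundedly many letters at the ends, and such systems can be repaired (Section 6). The equations between individual blocks are repaired by induction (Section 7).

## 5 Rigid Factorizations

### 5.1 Types and Rigidity

Fix a morphism $h$ from $\Sigma^*$ onto a finite monoid $M$, and identify it with its kernel congruence. We require that $h$ saturate the regular languages of the input, the language $\{\varepsilon\}$, and $\{a\}$ and $\Sigma^*a$ for every letter $a$. We call $h(w)$ the *type* of $w$.

A pair of words $(u,v)$ is *rigid* if no nonempty word $t$ satisfies both $h(ut)=h(u)$ and $h(tv)=h(v)$. Rigidity depends only on the two types and is decidable. By the next lemma, so is being delimited.

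**Lemma 5.** Let $h$ saturate $A,B,C$. Then $(A,B,C)$ is boundedly ambiguous if and only if every $(u,v)\in B\times C$ with $uv\in A$ is rigid.

*Proof.* If $t$ witnesses that such a pair is not rigid, then $ut^kv\in A$ has the $k+1$ factorizations $(ut^i,t^{k-i}v)\in B\times C$.

Conversely, suppose a word of $A$ has more than $|M|^2$ factorizations in $B\times C$. Two of them, $(u,tv)$ and $(ut,v)$ with $t\ne\varepsilon$, have the same pair of types. Then $t$ witnesses that $(u,tv)$ is not rigid. ∎

*Proof of Theorem 3.* By Lemma 5, some $(u,v)\in B\times C$ with $uv\in A$ has a witness $t$ of non-rigidity. Put $C_1=\{v\}$ and $C_2=t^+v$. These are disjoint subsets of $C$. The equations force $z_1=z_2$, so the constraint is unsatisfiable.

Suppose it has a propagation proof. Let $\psi$ saturate all languages in the labels and all products of two of them. Choose $k\ge1$ with $t^{2k}\equiv_\psi t^k$, and put

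$$\mu(x)=ut^kv,\qquad \mu(y)=ut^k,\qquad \mu(z_1)=v,\qquad \mu(z_2)=t^kv .$$

This is a $\psi$-solution that satisfies the label of the root.

If $\mu$ satisfies the label $R$ of an inner node, it satisfies the label of a child. This is clear for Cut. For Forward, $\mu(y)\mu(z_i)\in R(y)R(z_i)$ gives $\mu(x)\in R(y)R(z_i)$ by saturation. For Backward, $\mu(x)\in R(x)$ gives $\mu(y)\mu(z_i)\in R(x)$ by saturation. Hence $\mu$ satisfies the label of a leaf, which is impossible. ∎

**Lemma 6.**

(a) If $(u'u,vv')$ is rigid, so is $(u,v)$.

(b) If $a$ is a letter and $h(v)\notin Mh(av)$, then $(ua,v)$ is rigid.

(c) If $v\neq\varepsilon$ and $h(u),h(v)\in Mh(uv)M$, then $(u,v)$ is not rigid.

*Proof.* (a) A witness for $(u,v)$ is also one for $(u'u,vv')$.

(b) A witness $t$ satisfies $h(uat)=h(ua)$, so it ends in $a$. Then $h(v)=h(tv)\in Mh(av)$, a contradiction.

(c) This is the standard stability argument for finite monoids. Put $m=h(u)$ and $m'=h(v)$. From $m=\alpha mm'\beta$ we get $m=\alpha^km(m'\beta)^k$ for all $k$. Choosing $k\geq 1$ with $(m'\beta)^k$ idempotent gives $m=m(m'\beta)^k$. So $m=mm'p$ for some $p\in M$, and symmetrically $m'=qmm'$ for some $q\in M$.

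Let $t=vw$ with $h(w)=p$. Then $t\neq\varepsilon$ and $mh(t)=m$. Moreover $h(t)m'=qmm'pm'=qmm'=m'$. ∎

### 5.2 Blocks

The types of the words of length at least two form an ideal of $M$. Fix a chain of ideals

$$\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_d=h(\Sigma^{\ge2})$$

into which no further ideal can be inserted. A word is *$j$-free* if its type is not in $I_j$. Factors of $j$-free words are $j$-free. All words are $0$-free, and the $d$-free words are those of length at most one. For the rest of this section, fix $j<d$.

**Lemma 7.** If $(u,v)$ is rigid and $uv$ is $j$-free, then $u$ or $v$ is $(j+1)$-free.

*Proof.* Otherwise $h(u)$, $h(v)$ and $h(uv)$ lie in $I_{j+1}\setminus I_j$, and $v\neq\varepsilon$. By maximality of the chain, the ideal $I_j\cup Mh(uv)M$ equals $I_{j+1}$. So $h(u),h(v)\in Mh(uv)M$, contradicting Lemma 6(c). ∎

A *site* is a word that is not $(j+1)$-free but whose proper factors all are. Sites have length at least two. They form the regular language $T\setminus(\Sigma T\cup T\Sigma)$, where $T=h^{-1}(I_{j+1})$.

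Cut a word $w$ after the first letter of every occurrence of a site. The pieces are the *blocks* of $w$, and $\beta(w)=[b_0]\cdots[b_k]$ denotes their sequence. Every occurrence of a site is cut in its interior, so every block is $(j+1)$-free. A $(j+1)$-free word, including $\varepsilon$, is its own only block.

**Lemma 8.** Let $(u,v)$ be rigid, and write $\beta(u)=P\,[p]$ and $\beta(v)=[q]\,Q$. There is a factorization $p=p_0\cdots p_r$ with $r<|M|$ such that

$$\beta(uv)=P\,[p_0]\cdots[p_{r-1}]\,[p_rq]\,Q .$$

With $s_i=p_i\cdots p_r$, the pairs $(p_i,s_{i+1})$ for $i<r$ are rigid, and so is $(p_r,q)$.

*Proof.* An occurrence of a site in $uv$ lies in $u$, lies in $v$, or crosses the boundary. A crossing occurrence starts later than every occurrence in $u$, since it would otherwise contain that occurrence properly. So it starts in $p$. The $r$ crossing occurrences therefore cut $p$ into $p_0,\dots,p_r$, of which only $p_r$ can be empty. This gives the formula for $\beta(uv)$.

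Let $i<r$ and let $a$ be the last letter of $p_i$. It begins a site $as_{i+1}v'$, where $v'$ is a prefix of $v$. The type of $as_{i+1}v'$ lies in the ideal $I_{j+1}$, and the type of $s_{i+1}v'$ does not. Hence $h(s_{i+1})\notin Mh(as_{i+1})$.

By Lemma 6(b), $(p_i,s_{i+1})$ is rigid. Also $Mh(s_i)\subseteq Mh(as_{i+1})\subsetneq Mh(s_{i+1})$. So $s_0,\dots,s_r$ have distinct types, and $r<|M|$. Finally, $(p_r,q)$ is rigid by Lemma 6(a). ∎

## 6 Shift Systems

A *shift system* over an alphabet $\Gamma$ is a finite set of equations $X=u$ and $X=uYv$, with variables $X,Y$ and constants $u,v\in\Gamma^*$. Its *weight* is the total length of its constants. Its *components* are those of the graph that has an edge between $X$ and $Y$ for each equation $X=uYv$.

**Lemma 9.** Given a finite $\Gamma$ and a number $\ell$, one can compute a congruence on $\Gamma^*$ with the following property. For all $p,s,p',s'$ of length at most $\ell$ and all words $W$, the relation $pWs\equiv p'Ws'$ implies $pWs=p'Ws'$.

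*Proof.* For $u\ne\varepsilon$, let $f_u(w)$ be the length of the longest common prefix of $w$ and $u^\infty=uuu\cdots$. Let $\mathcal F$ consist of $\Gamma^*$ and, for $1\le|u|\le\ell$, of these regular languages:

- the set of prefixes of $u^\infty$;
- the sets $\{w:f_u(w)\equiv i \pmod{2|u|}\}$.

Choose a congruence that determines length modulo $2\ell+1$ and saturates $pFs$ for all $F\in\mathcal F$ and $|p|,|s|\le\ell$.

Suppose $pWs\equiv p'Ws'$, say with $|p|\le|p'|$. Comparing lengths gives $|ps|=|p's'|$. Comparing prefixes and suffixes gives $p'=pu$ and $s=vs'$ with $|u|=|v|$. If $u=\varepsilon$, we are done. Otherwise $p(Wv)s'\equiv p(uW)s'$, so $Wv$ and $uW$ lie in the same members of $\mathcal F$.

If $W$ were not a prefix of $u^\infty$, we would have $f_u(Wv)=f_u(W)$ and $f_u(uW)=f_u(W)+|u|$. These differ modulo $2|u|$. So $W$ is a prefix of $u^\infty$. Then so is $uW$, and therefore so is $Wv$. These two words have equal length, so they are equal. ∎

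**Lemma 10.** Let $N\ge1$.

(a) Given a finite $\Gamma$ and a congruence $\theta$ on $\Gamma^*$, one can compute a congruence $\chi$ such that every $\chi$-solution of a shift system of weight at most $N$ is $\theta$-equivalent to a solution.

(b) Every solution of a connected shift system of weight at most $N$ has the form $X\mapsto p_XWs_X$, with one word $W$ and $|p_X|,|s_X|\le4N$.

*Proof.* (a) Let $\chi_0$ refine $\theta$ and the congruence of Lemma 9 for $\ell=3N$. Let $\chi$ saturate every singleton $\{w\}$ with $|w|\le4N$, and every language $pCs$ with $C$ a class of $\chi_0$ and $|p|,|s|\le2N$. In particular $\chi$ refines $\chi_0$. Let $K$ be a $\chi$-solution. We treat each component separately.

*Case 1: some value is shorter than $3N$.* An equation holds exactly as soon as one of its sides has length at most $4N$. Follow a simple path from the short variable. Each equation on the path holds exactly in turn, because the lengths grow by at most $N$ in total. So all values are shorter than $4N$, and $K$ already solves the component.

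*Case 2: all values have length at least $3N$.* Then there is no equation $X=u$, since it would hold exactly. Choose a spanning tree and give its root the offsets $(N,N)$. Define offsets $(i_X,j_X)$ for the other variables by requiring

$$(i_X,j_X)=(i_Y+|u|,\ j_Y+|v|)$$

for each tree equation $X=uYv$. Then $0\le i_X,j_X\le2N$ and $i_X+j_X\le3N$. So we can write $K(X)=p_XW_Xs_X$ with $|p_X|=i_X$ and $|s_X|=j_X$.

For a tree equation we have $K(X)\equiv_\chi(up_Y)W_Y(s_Yv)$. By the choice of $\chi$, this gives $W_X\equiv_{\chi_0}W_Y$. Let $W$ be the middle part at the root, and put $K'(X)=p_XWs_X$.

Then $K'$ is $\chi_0$-equivalent to $K$, so it is a $\chi_0$-solution. Every equation $X=uYv$ of the component thus yields $p_XWs_X\equiv_{\chi_0}(up_Y)W(s_Yv)$. The constants here have length at most $3N$, so equality holds by Lemma 9.

(b) Restrict to the finitely many letters that occur, and run the same argument on an exact solution. In Case 1 take $p_X=K(X)$ and $W=s_X=\varepsilon$. In Case 2 the tree equations give $W_X=W_Y$. ∎

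The last lemma of this section is needed only for Theorem 4.

**Lemma 11.** Let $K$ solve a connected shift system over $\Gamma$ of weight at most $N$, where $N\geq1$. Put $D=(5N)!$ and let $\omega$ be a fresh letter. There are words $p_X,t,s_X$ over $\Gamma\cup\{\omega\}$, of length at most $4N+D$, such that:

- $X\mapsto p_Xt^ks_X$ is a solution for every $k\ge0$;
- $K$ arises from one of these solutions by substituting a word for $\omega$.

*Proof.* Start from the form in Lemma 10(b). If $|W|<D$, absorb $W$ into each $p_X$ and take $t=\varepsilon$.

Otherwise no equation has a constant right-hand side. After cancelling common constant prefixes and suffixes, each equation becomes a condition $uW=Wv$ on the middle part, with $|u|=|v|\le5N$. If all these $u$ are empty, replace $W$ by $\omega$, absorb it into each $p_X$, and take $t=\varepsilon$.

If some $u$ is nonempty, let $t$ be the prefix of $W$ of length $D$. For each nonempty $u$, the word $W$ is a prefix of $u^\infty$, so $t$ is a power of $u$. Thus $W=t^{k_0}t'$ with $|t'|<D$. Since each $u$ commutes with $t$, the condition $ut^kt'=t^kt'v$ is equivalent to $ut'=t'v$. It holds for $k_0$, hence for all $k$. Absorb $t'$ into each $s_X$. ∎

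## 7 Proof of Completeness

### 7.1 Unfoldings

Let $E$ have at most $n$ equations, where $n\ge1$. An *unfolding* of $E$ over an alphabet $\Gamma$ chooses the following for each equation $e:x=y+z$:

- a number $r<|M|$;
- letters $\hat p_0,\dots,\hat p_r,\hat s_0,\dots,\hat s_r,\hat q,\hat o$ of $\Gamma$, not necessarily distinct, with $\hat s_r=\hat p_r$;
- a direction, left or right.

It defines two systems. The *lower system* $E^\downarrow$ uses the letters of $\Gamma$ as variables ranging over $\Sigma^*$. For each $e$ it contains

$$\hat s_i=\hat p_i+\hat s_{i+1}\quad(i<r),\qquad\qquad \hat o=\hat p_r+\hat q .$$

The *upper system* $E^\uparrow$ is a shift system over $\Gamma$. For each $e$, put $g=\hat p_0\cdots\hat p_{r-1}\hat o$ and take a fresh variable $X_e$. According to the direction, $E^\uparrow$ contains

$$
\begin{array}{llll}
\text{left:} & y=\hat s_0, & z=\hat q\,X_e, & x=g\,X_e;\\
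\text{right:} & y=X_e\,\hat s_0, & z=\hat q, & x=X_e\,g.
\end{array}
$$

The lower system has at most $n|M|$ equations. The upper system has weight at most $N=n(|M|+2)$.

**Lemma 12.** Let $K$ solve $E^\uparrow$, and let $\rho:\Gamma\to\Sigma^*$ solve $E^\downarrow$. Extend $\rho$ to a morphism. Then $x\mapsto\rho(K(x))$ solves $E$.

*Proof.* The lower equations give $\rho(\hat s_0\hat q)=\rho(\hat p_0\cdots\hat p_r\hat q)=\rho(g)$. Substitute this into either row of upper equations. ∎

Call an assignment $\mu$ *rigid for $E$* if, for every equation $x=y+z$, the pair $(\mu(y),\mu(z))$ is rigid and $h(\mu(x))=h(\mu(y)\mu(z))$.

Let $\mu$ be rigid for $E$ with $j$-free values, where $j<d$. Let $\gamma$ map the $(j+1)$-free words to $\Gamma$, and let $\kappa(w)\in\Gamma^*$ be the result of applying $\gamma$ to each block of $w$. These data *induce* an unfolding and an assignment $K$, as follows.

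For each equation $e$, apply Lemma 8 to $(\mu(y),\mu(z))$ and put

$$\hat p_i=\gamma(p_i),\qquad \hat s_i=\gamma(s_i),\qquad \hat q=\gamma(q),\qquad \hat o=\gamma(p_rq).$$

All these words are factors of blocks, so they are $(j+1)$-free. By Lemma 7, $P$ or $Q$ is empty. If $P$ is empty, choose left and let $K(X_e)$ be the image of $Q$ under $\gamma$. Otherwise choose right and let $K(X_e)$ be the image of $P$. For each original variable put $K(x)=\kappa(\mu(x))$. Lemma 8 gives two facts.

- **(U1)** For each $e$, the assignment $K$ satisfies the upper equations for $y$ and $z$. The right-hand side of the upper equation for $x$ evaluates to $\kappa(\mu(y)\mu(z))$.
- **(U2)** Each lower equation has the form $\gamma(uv)=\gamma(u)+\gamma(v)$, where $(u,v)$ is rigid and $uv$ is $(j+1)$-free.

### 7.2 Repairing Approximate Solutions

**Proposition 13.** Given $j\le d$, $n\ge1$ and a congruence $\theta$ refining $h$, one can compute a congruence $\psi$ refining $\theta$ with the following property. Let $E$ have at most $n$ equations, and let $\mu$ be a $\psi$-solution of $E$ that is rigid for $E$ and has $j$-free values. Then $\mu$ is $\theta$-equivalent to a solution of $E$.

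*Proof.* We use downward induction on $j$. For $j=d$ take $\psi=\theta$. Each value has length at most one and is the only word of its type, so $\mu$ is a solution.

Let $j<d$. We construct $\psi$ in four steps, none of which depends on $E$ or $\mu$.

1. Let $\psi'$ be given by induction for $j+1$, $n|M|$ and $\theta$. Let $\Gamma$ be the finite set of $\psi'$-classes of $(j+1)$-free words, and let $\gamma$ send such a word to its class.
2. Choose a representative $\rho_0(a)$ of each $a\in\Gamma$, and extend $\rho_0$ to a morphism. Define $\hat\theta$ on $\Gamma^*$ by letting $U\equiv_{\hat\theta}V$ if and only if $\rho_0(U)\equiv_\theta\rho_0(V)$.
3. Let $\chi$ be given by Lemma 10(a) for $\Gamma$, $\hat\theta$ and $N=n(|M|+2)$.
4. Let $\psi$ refine $\theta$ and saturate $\kappa^{-1}(C)$ for every class $C$ of $\chi$.

Step 4 needs $\kappa^{-1}(C)$ to be effectively regular. Insert a marker at every cut of a word. Correct marking is a regular condition: a marker follows a letter exactly when a site starts at that letter, ignoring markers. On a marked word, a finite automaton can compute the class of each block and feed it to an automaton for $C$. Erasing the markers preserves regularity.

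Now take $E$ and $\mu$, with the induced unfolding and assignment $K$.

For each equation, $\mu(x)\equiv_\psi\mu(y)\mu(z)$ implies $\kappa(\mu(x))\equiv_\chi\kappa(\mu(y)\mu(z))$. By (U1), $K$ is a $\chi$-solution of $E^\uparrow$. So $E^\uparrow$ has a solution $K'$ that is $\hat\theta$-equivalent to $K$.

Since $\psi'$ refines $h$, passing to representatives preserves types. By (U2), $\rho_0$ is therefore a $\psi'$-solution of $E^\downarrow$ that is rigid for $E^\downarrow$ and has $(j+1)$-free values. By induction, $E^\downarrow$ has a solution $\rho:\Gamma\to\Sigma^*$ that is $\theta$-equivalent to $\rho_0$.

By Lemma 12, $x\mapsto\rho(K'(x))$ solves $E$. Finally,

$$\rho(K'(x))\equiv_\theta\rho_0(K'(x))\equiv_\theta\rho_0(K(x))\equiv_\theta\mu(x).$$

The last step holds because $\rho_0(K(x))$ arises from $\mu(x)$ by replacing each block with a $\psi'$-equivalent word. ∎

It remains to restore the removed equations. This step restates Lemmas 4.4 and 4.5 of [6] in terms of congruences.

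**Proposition 14.** For a delimited constraint $c=(S,E,L)$, one can compute a congruence $\psi$ refining $h$ with the following property. If $E$ has a $\psi$-solution $\mu$ with $\mu(x)\in L(x)$ for all $x$, then $c$ is satisfiable.

*Proof.* For $\mathrm{core}(E)\subseteq E'\subseteq E$, consider this statement.

$(*)$ For every $\theta$ refining $h$, one can compute $\psi$ refining $\theta$ such that every $\psi$-solution $\mu$ of $E'$ that is rigid for $\mathrm{core}(E)$ is $\theta$-equivalent to a solution of $E'$.

For $E'=\mathrm{core}(E)$ this is Proposition 13 with $j=0$. We add the other equations back in reverse order of removal. So let $e:x=y+z$ be removable from $E'$, and assume $(*)$ for $E'\setminus\{e\}$.

Suppose $x$ occurs once in $E'$. Apply the assumption with $\theta$ to obtain a solution $\nu$ of $E'\setminus\{e\}$. Redefine $\nu(x)$ as $\nu(y)\nu(z)$. This word is $\theta$-equivalent to $\mu(y)\mu(z)$, and hence to $\mu(x)$.

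Suppose instead that $y$ and $z$ each occur once. Let $\theta'$ refine $\theta$ and saturate all products of two $\theta$-classes. Apply the assumption with $\theta'$ to obtain $\nu$. Then $\nu(x)\equiv_{\theta'}\mu(x)\equiv_{\theta'}\mu(y)\mu(z)$. So $\nu(x)=uv$ with $u\equiv_\theta\mu(y)$ and $v\equiv_\theta\mu(z)$. Redefine $\nu(y)=u$ and $\nu(z)=v$.

In both cases no other equation is affected, so $(*)$ holds for $E'$, and eventually for $E$.

Apply $(*)$ for $E$ with $\theta=h$, and let $\mu$ be as in the proposition. For each equation $\mu(y)\mu(z)\in L(x)$, by saturation. By Lemma 5, $\mu$ is rigid for the core. The resulting solution of $E$ has the same types as $\mu$, so it solves $c$. ∎

*Proof of Theorem 2.* Take $\psi$ from Proposition 14.

(1) If $c$ is satisfiable, the result is *open* by Theorem 1. Conversely, suppose a branch $\tau$ ends with all $R(x)$ nonempty, and pick $\mu(x)\in R(x)\subseteq L(x)\cap\tau(x)$. For each equation, both $\mu(x)$ and $\mu(y)\mu(z)$ lie in $\tau(y)\tau(z)$, which is contained in one class. So $\mu$ is a $\psi$-solution, and Proposition 14 applies.

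(2) Apply Backward once to each equation, using products of $\psi$-classes. This is possible because all labels so far are saturated by $\psi$. Each operand is now confined to one class. Then apply Forward once to each equation. A branch with no empty language would give a $\psi$-solution as in (1), and $c$ would be satisfiable. ∎

## 8 Length Constraints

Applied to exact solutions, the same decomposition describes the whole solution set.

A *power program* is a finite list of nodes. Each node carries a regular language, by default $\Sigma^*$, and is one of the following:

- an *input*;
- a *concatenation* of a possibly empty sequence of earlier nodes;
- a *power* of an earlier node.

A *run* gives every node a word in its language and respects these definitions. The value of a power node is $b^k$, where $b$ is the value of its base. The exponent $k\ge0$ is chosen independently for each power node.

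A set of assignments is *programmable* if it is a finite union of sets, each consisting of the runs of a program read through a map from variables to nodes. Programmable sets are effectively closed under finite union, projection and adding regular constraints. They are also closed under adding a variable that is free, a concatenation of old variables, or an arbitrary power of an old variable. The next lemma adds closure under splitting a variable in two.

**Lemma 15.** Given a program $\Pi$ and a node $w$, one can compute finitely many programs, each containing the nodes of $\Pi$ and nodes $w',w''$. Their runs, restricted to these nodes, are exactly the runs of $\Pi$ extended by a factorization $w=w'w''$.

*Proof.* We use induction on the position of $w$. The construction never redefines a node that comes after $w$ in $\Pi$, and all old nodes keep their languages.

If $w$ is an input, insert inputs $w',w''$ before it and redefine $w=w'w''$.

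Let $w=v_1\cdots v_m$. If $m=0$, take $w',w''$ empty. Otherwise, for each $i$, split $v_i$ by induction and append $w'=v_1\cdots v_{i-1}v_i'$ and $w''=v_i''v_{i+1}\cdots v_m$.

Let $w$ be a power of $b$. One program defines $w,w',w''$ to be empty. For the others, split $b$ by induction and insert new powers $w_1,w_2$ of $b$ just before $w$. Redefine $w=w_1bw_2$, and append $w'=w_1b'$ and $w''=b''w_2$. ∎

A *typing of level $j$* for $E$ is a map $\lambda$ from the variables occurring in $E$ to $M\setminus I_j$. For each equation we require that $\lambda(x)=\lambda(y)\lambda(z)$ and that the pair of types $(\lambda(y),\lambda(z))$ be rigid. Let $\mathrm{Sol}(E,\lambda)$ be the set of solutions of $E$, on these variables, that have the types $\lambda$.

**Proposition 16.** For every typing $\lambda$ of level $j\le d$, the set $\mathrm{Sol}(E,\lambda)$ is effectively programmable.

*Proof.* We use downward induction on $j$. For $j=d$, the types determine the words.

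Let $j<d$, let $E$ have at most $n\geq1$ equations, and put $N=n(|M|+2)$ and $D=(5N)!$. A *scheme* consists of:

- an unfolding of $E$ over an alphabet $G$;
- a typing $\lambda'$ of level $j+1$ for $E^\downarrow$;
- for each component of $E^\uparrow$, words $p_X,t,s_X\in G^*$ of length at most $4N+D$ such that $X\mapsto p_Xt^ks_X$ solves the component for all $k$.

We require that every letter of $G$ be used. Then there are finitely many schemes up to renaming.

The schemes can be listed, because the last condition need only be tested for $k=0$ and $k=1$. Indeed, suppose $pt^ks=p't^ks'$ for these two values, say with $p'=pu$. Then $k=0$ gives $s=us'$, and $k=1$ gives $tu=ut$. The identity follows for all $k$. For an equation with a constant right-hand side, the two tests force $t=\varepsilon$.

A scheme *generates* the assignments $x\mapsto\rho(p_x)\rho(t)^k\rho(s_x)$. Here one exponent $k$ is chosen for each component. The map $\rho:G\to\Sigma^*$ restricts to a member of $\mathrm{Sol}(E^\downarrow,\lambda')$ and is arbitrary on the other letters. The generated set is programmable by induction. By Lemma 12, it contains only solutions of $E$.

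Conversely, let $\mu\in\mathrm{Sol}(E,\lambda)$. Regard each $(j+1)$-free word as a letter, let $\gamma$ be the identity, and take the induced unfolding and assignment $K$. By (U1), $K$ solves $E^\uparrow$. Let $\rho$ send each letter to the word it stands for, so that $\rho(K(x))=\mu(x)$. By (U2), $\rho$ solves $E^\downarrow$, and its types form a typing of level $j+1$.

Apply Lemma 11 to each component, with a separate fresh letter $\omega$. Define $\rho(\omega)$ as the image under $\rho$ of the word substituted for $\omega$. Keeping only the letters that are used gives a scheme that generates $\mu$.

Thus $\mathrm{Sol}(E,\lambda)$ is the union of the generated sets, restricted by the regular constraints $h(\mu(x))=\lambda(x)$. ∎

*Proof of Theorem 4.* Take the union of the sets $\mathrm{Sol}(\mathrm{core}(E),\lambda)$ over all typings of level $0$. By Lemma 5, it contains the restriction of every solution of $c$.

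Add the removed equations back in reverse order. If $x$ occurs once, add it as the concatenation of $y$ and $z$. If $y$ and $z$ occur once, obtain them by splitting $x$ with Lemma 15. In both cases, any other variable not yet present is first added as an input. Finally add the remaining variables and the constraints $L$. This shows that the solution set of $c$ is effectively programmable.

Now fix a program and a morphism $h'$ onto a finite monoid that saturates its languages. Take the disjunction over all maps from nodes to this monoid that respect the languages and the concatenations. For each such map, state the following.

- The length of an input is the length of some word with the chosen image. These lengths form an effectively ultimately periodic set.
- The length of a concatenation is the sum of the lengths of its parts.
- Let $w$ be a power of $b$. The exponents compatible with the two chosen images form a finite union of sets $k_0+k_1\mathbb N$, with $k_1\ge0$. For one of them, $|w|=k_0|b|+m$ for some $m\ge0$ divisible by $k_1|b|$. Here $0$ divides only $0$.

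The lengths of every run satisfy this formula. Conversely, a model of the formula gives a run with those lengths, by choosing inputs and exponents along the list.

The existential theory of $(\mathbb N;0,1,+,\le,\mid)$ is decidable, by Bel'tyukov and Lipshitz [2, 13]. This proves the last claim. ∎

Divisibility cannot be avoided. For formula (1)–(2), the pairs $(|\mathit{item}|,|\mathit{rest}|)$ are exactly the $(m,n)$ with $m\ge2$ and $m\mid n$. This set is not Presburger-definable. With an empty core, our construction creates no power node and yields a Presburger formula. So no orderable concatenation constraint defines the solutions of (1)–(2), even with auxiliary variables.

## 9 Related Works

*Propagation.* The tree property comes from [10], and it also limits the extension of CertiStr to transducers [9]. The straight-line [11], chain-free [1, 3] and orderable [6] fragments admit further string functions, which we do not treat. For concatenation and regular constraints, all three are strictly contained in the delimited fragment. Hague et al. [6] exhibit unsatisfiable constraints that resist propagation even with Cut and Nielsen's transformation. Theorem 3 concerns the calculus without Nielsen's transformation, but it applies to every triple of unbounded ambiguity.

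*Length constraints.* The use of divisibility to express the lengths of periodic solutions follows Lin and Majumdar [12]. They decide regular-oriented quadratic equations with regular and length constraints. Their class needs no assumption on ambiguity, while ours needs no bound on the number of occurrences. Power programs are a form of the parametric words studied by Hmelevskii [7]. Gambhir [5] proved the general problem undecidable.

*Finite monoids and words.* Rigid pairs are a finite counterpart of the step points of pseudowords studied by Almeida, Costa, Costa and Zeitoun [17]. Equations of the shape in Lemma 9 are studied for profinite words in [4]. Induction along a chain of ideals is familiar from proofs of Simon's factorization forest theorem [16]. Treating factors as letters while correcting the ends of variables is also the idea behind Jeż's recompression [8]. Here the number of rounds is bounded by $|M|$, independently of the length of a solution.

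## 10 Conclusion and Future Works

Forward-propagation with a finite regular case split is complete whenever the equations of the core are boundedly ambiguous. No weaker condition on the languages of individual equations, closed under taking regular sublanguages, guarantees this. The same fragment is decidable with linear length constraints.

Three tasks remain. First, our congruence is built by a recursion of depth $d$ with a blow-up at each level. We have not proved an elementary bound on its size, nor implemented the algorithm. Second, Theorem 3 does not classify conditions that combine the shape of the core with its languages, so there may be larger mixed fragments. Third, the proofs should be mechanized, so that the additional *sat* answers carry the same guarantee as those of CertiStr.

## References

[1] P. A. Abdulla, M. F. Atig, B. P. Diep, L. Holík, P. Janků. Chain-free string constraints. ATVA 2019.

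[2] A. P. Bel'tyukov. Decidability of the universal theory of natural numbers with addition and divisibility. Zap. Nauchn. Sem. LOMI 60, 1976.

[3] F. Blahoudek, Y.-F. Chen, D. Chocholatý, V. Havlena, L. Holík, O. Lengál, J. Síč. Word equations in synergy with regular constraints. FM 2023. arXiv:2212.02317.

[4] M. Cadilhac, O. Carton, C. Paperman. Continuity of functional transducers: a profinite study of rational functions. arXiv:1802.10555.

[5] S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897, 2026.

[6] M. Hague, A. Jeż, A. W. Lin, O. Markgraf, P. Rümmer. The power of regular constraint propagation. arXiv:2508.19888, 2025.

[7] Yu. I. Hmelevskii. Equations in free semigroups. Trudy Mat. Inst. Steklov 107, 1971.

[8] A. Jeż. Recompression: a simple and powerful technique for word equations. J. ACM 63(1), 2016.

[9] S. Kan, A. W. Lin. Certified symbolic finite transducers: formalization and applications to string analysis. arXiv:2504.07203, 2025.

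[10] S. Kan, A. W. Lin, P. Rümmer, M. Schrader. CertiStr: a certified string solver. CPP 2022. arXiv:2112.06039.

[11] A. W. Lin, P. Barceló. String solving with word equations and transducers: towards a logic for analysing mutation XSS. POPL 2016.

[12] A. W. Lin, R. Majumdar. Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. Log. Methods Comput. Sci. 17(4), 2021.

[13] L. Lipshitz. The Diophantine problem for addition and divisibility. Trans. Amer. Math. Soc. 235, 1978.

[14] G. S. Makanin. The problem of solvability of equations in a free semigroup. Math. USSR-Sbornik 32(2), 1977.

[15] K. U. Schulz. Makanin's algorithm for word equations: two improvements and a generalization. IWWERT 1990.

[16] I. Simon. Factorization forests of finite height. Theoret. Comput. Sci. 72, 1990.

[17] J. Almeida, A. Costa, J. C. Costa, M. Zeitoun. The linear nature of pseudowords. arXiv:1702.08083.
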